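# Optimal Tuning of High-Dimensional Ensemble Classifiers: Beating Cross-Validation without a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the hyperparameters of a high-dimensional linear classifier, or of a subsample ensemble of such classifiers, can be tuned. The data are $n$ concentrated random vectors in dimension $d$, with $n^{1/3}\le d\lesssim n$. The loss is smooth and convex, which covers the Least Squares Support Vector Machine (LSSVM) and logistic regression. At a regular optimum, minimizing the leave-one-out error costs an expected excess misclassification rate of exactly $n^{-2/3+o(1)}$. Replacing the error indicator by an explicit band-limited function reduces this cost to $(nd)^{-1/2}$, up to an arbitrarily small power of $n$. This is the parametric rate $1/n$ when $d$ is proportional to $n$. We prove that the rate $(nd)^{-1/2}$ is minimax optimal, and that no rule improves on $n^{-2/3}$ when $d\le n^{1/3}$. The gain comes from a structural result: training noise removes the high frequencies from the law of the decision score, even when that law is far from Gaussian.

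## 1 INTRODUCTION

An ensemble of linear classifiers depends on a few hyperparameters: regularization levels, aggregation weights and a decision threshold. They are usually chosen by cross-validation. Tiomoko et al. (2025) proposed an alternative for LSSVM ensembles trained on concentrated random vectors. They minimize a closed-form error formula from Random Matrix Theory and argue that this gives more stable tuning.

Their formula treats the decision score as Gaussian within each class. For general concentrated data, only the part of the score caused by training noise is Gaussian (Yaakoubi et al., 2026; Zhang et al., 2026). Cross-validation needs no such model, but its objective is a noisy step function. This leaves two questions. *Does cross-validation really lose accuracy? If it does, can the loss be avoided without modeling the data?*

We answer yes to both. We measure a tuning rule by its **regret**: the test error of the selected classifier minus the smallest test error available in the same family, on the same training set. Up to arbitrarily small powers of $n$, the results are as follows.

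| Expected regret | $n^{1/3}\le d\lesssim n$ | $d\asymp n$ |
|---|---|---|
| Leave-one-out cross-validation (exact order) | $n^{-2/3}$ | $n^{-2/3}$ |
| Band-limited cross-validation (upper bound) | $(nd)^{-1/2}$ | $n^{-1}$ |
| Any rule (minimax lower bound) | $(nd)^{-1/2}$ | $n^{-1}$ |

**Contributions.**

1. **The score law is band-limited.** Given the training set, the characteristic function of the score is smaller than every power of $n$ at frequencies between roughly $\sqrt{n/d}$ and $n$.
2. **A faster tuning rule.** A low-pass version of the leave-one-out error attains regret $(nd)^{-1/2}$. Its bandwidth depends only on $n$ and $d$, and it needs one fit per candidate.
3. **The exact rate of cross-validation.** Ordinary leave-one-out tuning has regret exponent $2/3$ for every admissible distribution with a regular optimum.
4. **Optimality.** No rule has worst-case regret of smaller order than $\min\{n^{-2/3},(nd)^{-1/2}\}$.

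**Relation to prior work.** Existing high-dimensional results establish consistency of risk estimates or bound their error. Regret depends on the *increments* of the estimation error near the optimum, which we control at much finer scales.

**Takeaway.** A larger dimension makes classification harder, but it makes tuning easier. Ordinary cross-validation does not benefit from this.

Section 2 reviews related work, Section 3 gives the setting, Section 4 states the results, Section 5 discusses them and Section 6 concludes. All proofs are in the supplementary material.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_q\le C_{q,\gamma}n^\gamma a$ for all $q\ge1$ and $\gamma>0$, uniformly in indices and deterministic parameters. A quantity is *negligible* if it is $\prec n^{-A}$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The statement $X\ge n^{-o(1)}a$ means that $X\ge n^{-\gamma}a$ w.o.p. for every $\gamma>0$. Throughout,

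$$\nu=\sqrt{d/n},\qquad \rho=\sqrt d/n .$$

## 2 RELATED WORK

**Formula-based tuning.** Explicit errors and consistent error estimates are available for Gaussian mixtures (Zollanvari and Dougherty, 2015; Mai and Liao, 2019). Tiomoko et al. (2025) develop the approach for ensembles. Yaakoubi et al. (2026) describe the score on non-Gaussian data as a data-dependent projection plus Gaussian noise. Zhang et al. (2026) prove such an approximation under a Poincaré inequality, using an $n^{-1/8}$ bound for a perturbed problem. Comparing tuning rules requires precision $1/n$.

**Cross-validation in high dimension.** Leave-one-out and generalized cross-validation have been analyzed for regularized regression (Rad and Maleki, 2020; Rad et al., 2020; Patil et al., 2021) and for ensembles (Du et al., 2023; Bellec et al., 2025). A recent stability analysis of bias and variance is arXiv:2612.22189. These works concern the accuracy of risk estimates and the consistency of the resulting tuning.

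**Smoothing the zero-one loss.** Minimizers of empirical zero-one criteria have cube-root asymptotics for independent observations (Kim and Pollard, 1990). Horowitz (1992) obtained faster rates by kernel smoothing, under smoothness assumptions on the distribution. Smoothed error estimates go back at least to Glick (1978), and Hall and Kang (2005) point out the excessive variability of cross-validation for tuning nonparametric classifiers. The kernels we use come from density estimation (Ibragimov and Khas'minskii, 1983; Politis and Romano, 1999).

**Techniques.** Our stability estimates start from the leave-one-out argument of El Karoui (2018). We bound characteristic functions by expanding interactions within a block of observations, following Bickel et al. (1986). The smoothing effect of projecting on a uniformly random direction appears in Klartag and Sodin (2012) and Bobkov et al. (2020).

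**Contrast with our work.** We assume no smoothness of the data density. The smoothness is produced by the learning algorithm, at a scale fixed by $d/n$. To our knowledge, neither the regret rate of leave-one-out classification nor the minimax tuning rate was known in this setting.

## 3 PRELIMINARIES

### 3.1 Ensembles of Convex Classifiers

The training points $x_1,\dots,x_n\in\mathbb R^d$ have fixed labels $y_i\in\{\pm1\}$. Put $z_i=y_ix_i$. Given subsets $S_1,\dots,S_m$ of $\{1,\dots,n\}$, with $m$ fixed, define

$$w_a=\arg\min_w\ \frac1n\sum_{i\in S_a}\ell(z_i^\top w)+\frac{\lambda_a}2|w|^2,\qquad w=\sum_{a=1}^m\pi_aw_a .$$

The ensemble predicts $\operatorname{sign}(x^\top w-\eta)$. Fix a constant $L\ge3$. The following conditions are always in force.

- The loss $\ell\ge0$ is smooth, with $\ell''>0$ and $\ell'(0)<0$. Each derivative of order at least two is bounded, and so is $\ell'\ell'''$. Examples are the LSSVM loss $(1-u)^2/2$, the logistic loss and the softplus version of the hinge.
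- At least $n/L$ points belong to $S_1$ and to no other subset. This covers a single classifier and a balanced partition. It also holds w.o.p. for independent subsamples with a fixed ratio below one.
- The parameters $(\lambda_a,\pi_a,\eta)$ are fixed smooth functions of a hyperparameter $\theta$ in a fixed finite-dimensional cube $\Theta$. They satisfy $\lambda_a\in[1/L,L]$ and $\pi_1\ge1/L$.

Let $(x,y)$ be a fresh point, drawn with the class proportions of the training set. Write $\mathbb P_z,\mathbb E_z$ for integration over this point only. Its margin, the test error and the regret are

$$s(\theta)=y\big(x^\top w(\theta)-\eta(\theta)\big),\qquad R(\theta)=\mathbb P_z(s(\theta)\le0),\qquad \operatorname{Reg}(\theta)=R(\theta)-\inf_\Theta R .$$

### 3.2 Two Tuning Rules

Let $w^{-i}$ be the ensemble trained with the $i$th loss term removed, and let $s_i(\theta)=z_i^\top w^{-i}(\theta)-y_i\eta(\theta)$. **Leave-one-out cross-validation** selects any minimizer $\hat\theta_{\rm CV}$ of

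$$\hat R(\theta)=\frac1n\sum_i\mathbf 1\{s_i(\theta)\le0\}.$$

Fix a real even Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $h(u)=\int_u^\infty K$. For a fixed $\varepsilon\in(0,1/6)$, **band-limited cross-validation** selects any minimizer $\hat\theta_B$ of

$$\hat R_B(\theta)=\frac1n\sum_ih\big(Bs_i(\theta)\big),\qquad B=n^\varepsilon\sqrt{n/d}.$$

Its population version is $R_B(\theta)=\mathbb E_zh(Bs(\theta))$.

### 3.3 High-Dimensional Regime and Data Assumptions

**Assumption 3.1 (Large $n$, large $d$).** $n^{1/3}\le d\le Ln$.

**Assumption 3.2 (Concentrated random vectors).** The $x_i$ are independent, with a law depending only on their class. Each class has mean of norm at most $L$ and covariance at least $I/L$. Each class satisfies the Poincaré inequality $\operatorname{Var}f(x)\le L\,\mathbb E|\nabla f(x)|^2$.

**Assumption 3.3 (Margins do not cluster).** In each class, $\sup_u\mathbb P_z(|s(\theta)-u|\le\nu)\prec\nu$.

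**Assumption 3.4 (Quadratic growth).** There are random $\theta^\star\in\Theta$ and $\Gamma\prec1$ such that $|\theta-\theta^\star|^2\le\Gamma\,(\operatorname{Reg}(\theta)+1/n)$ for all $\theta$.

The last assumption is used only for the lower bound on ordinary cross-validation.

**Assumption 3.5 (Regular optimum).** The point $\theta^\star$ is deterministic, and also $\operatorname{Reg}(\theta)\le\Gamma\,(|\theta-\theta^\star|^2+1/n)$ for all $\theta$. For some unit vector $e$ and all $\delta\in[n^{-1/2},n^{-1/3}]$, we have $\theta^\star+\delta e\in\Theta$ and

$$\mathbb P\big(\mathbf 1\{s(\theta^\star+\delta e)\le0\}\ne\mathbf 1\{s(\theta^\star)\le0\}\big)\ge n^{-o(1)}\delta. \tag{1}$$

**Interpretation.** The Poincaré inequality holds for standard Gaussian vectors, uniform vectors on the sphere of radius $\sqrt d$, and their Lipschitz images. These are the examples considered by Tiomoko et al. (2025), and they need not have a density.

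Assumption 3.3 is automatic when $d\asymp n$. For smaller $d$, it holds if one-dimensional projections have bounded densities and $|w|$ is bounded below w.o.p.

Assumptions 3.4 and 3.5 describe an ordinary quadratic minimum. Condition (1) says that moving the hyperparameter moves the decision boundary. Proposition 4.5 relates these assumptions to the expected error curve.

## 4 OPTIMAL RATES FOR HYPERPARAMETER TUNING

### 4.1 The Law of the Decision Score

**Theorem 4.1 (Band-limited score).** Under Assumptions 3.1–3.2,

$$\sup_{\theta}\ \sup_{B\le|\tau|\le n^{1-\varepsilon}}\big|\mathbb E_ze^{\mathrm i\tau s(\theta)}\big|\quad\text{is negligible.}$$

If Assumption 3.3 also holds, then $\sup_\theta|R(\theta)-R_B(\theta)|\prec1/n$. Both statements hold within each class.

When $d\asymp n$, the error indicator can therefore be smoothed over a window of nearly constant width, with a bias of only $n^{-1+o(1)}$.

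### 4.2 Main Results: Regret of Tuning

**Theorem 4.2 (Band-limited cross-validation).** Under Assumptions 3.1–3.3, $\sup_\theta|\hat R_B-R|\prec n^{\varepsilon-1/2}$. Moreover, simultaneously for all $\theta$,

$$R(\hat\theta_B)-R(\theta)\le O_\prec(1)\Big(\frac{n^\varepsilon\,|\hat\theta_B-\theta|}{(nd)^{1/4}}+\frac1n\Big). \tag{2}$$

If Assumption 3.4 also holds, then

$$\operatorname{Reg}(\hat\theta_B)\prec\frac{n^{2\varepsilon}}{\sqrt{nd}} .$$

**Theorem 4.3 (Ordinary cross-validation).** Under Assumptions 3.1–3.4, $\operatorname{Reg}(\hat\theta_{\rm CV})\prec n^{-2/3}$. If Assumption 3.5 also holds, then for every way of breaking ties,

$$\mathbb E\operatorname{Reg}(\hat\theta_{\rm CV})=n^{-2/3+o(1)} .$$

**Theorem 4.4 (Minimax lower bound).** Consider a single LSSVM with $\lambda=1$ and balanced classes, where $\theta=\eta\in[-1,1]$. For every large even $n$ and every $1\le d\le Ln$, there are two distributions satisfying Assumptions 3.2–3.4 such that every data-dependent choice $\hat\theta$ has, under one of them,

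$$\mathbb E\operatorname{Reg}(\hat\theta)\ge c\,\min\{n^{-2/3},(nd)^{-1/2}\}.$$

The constant $c>0$ depends only on $L$.

### 4.3 The Proportional Regime

**Proposition 4.5.** Suppose that $n/L\le d\le Ln$ and Assumption 3.2 holds. Suppose that some deterministic $\theta^\star$, at distance at least $1/L$ from the boundary of $\Theta$, satisfies

$$\mathbb ER(\theta)-\mathbb ER(\theta^\star)\ge|\theta-\theta^\star|^2/L-L/n\qquad\text{for all }\theta. \tag{3}$$

Then Assumptions 3.3 and 3.4 hold, and so does Assumption 3.5 apart from (1). If the threshold is a separate coordinate of $\theta$, then (1) holds too.

In the proportional regime, a nondegenerate minimum of the expected error is thus enough for regret $O_\prec(n^{-1+2\varepsilon})$.

## 5 DISCUSSION

### 5.1 Simplified Gaussian Example

Take balanced classes $\mathcal N(\pm e_1,I_d)$ and tune the threshold of an LSSVM. The calculation in Appendix G, with zero perturbation, gives $\operatorname{Reg}(\eta)\asymp\eta^2$ w.o.p. The score density is bounded above, and bounded below near zero. Hence Assumptions 3.2–3.5 hold with $\theta^\star=0$. Already in this model, cross-validation loses a factor $n^{1/3-o(1)}$ when $d\asymp n$.

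### 5.2 Variance Contributions

The exponents have a simple heuristic explanation. Moving $\theta$ by $\delta$ changes the true error by about $\delta^2$. It flips about $n\delta$ leave-one-out predictions, which adds noise of size $\sqrt{\delta/n}$. The two balance at $\delta=n^{-1/3}$.

Training noise blurs the score at scale $\nu$. All $n\nu$ points within that distance of the boundary therefore carry information about the slope of $R$. Using them estimates the slope with variance $1/(n\nu)=(nd)^{-1/2}$, and this variance is the order of the regret.

The main difficulty in proving these statements is that the $s_i$ are dependent. Removing one observation changes every other margin.

### 5.3 Implications for Model Selection

**Ensemble size.** Minimize $\hat R_B$ jointly over $\theta$ and a fixed finite list of designs $(m,S_1,\dots,S_m)$, each satisfying Assumptions 3.1–3.3. By Theorem 4.2, the regret is always $O_\prec(n^{\varepsilon-1/2})$. If one design is better than the others by a constant margin w.o.p., it is selected w.o.p. The faster rate then applies under Assumption 3.4.

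**Computational cost.** No refitting is needed. For $i\in S_a$, put

$$u=z_i^\top w_a,\qquad g=z_i^\top\Big(\sum_{l\in S_a}\ell''(z_l^\top w_a)z_lz_l^\top+n\lambda_aI\Big)^{-1}z_i .$$

The approximation of Rad and Maleki (2020) replaces $z_i^\top w_a^{-i}$ by

$$u+\frac{g\,\ell'(u)}{1-g\,\ell''(u)}. \tag{4}$$

It is exact for the LSSVM. Appendix E shows that Theorem 4.2 remains true with (4) for every admissible loss.

### 5.4 Limitations

The results identify exponents. They do not identify logarithmic factors or constants, and we make no claim about the gain at moderate sample sizes. Regularization is bounded away from zero, and nonsmooth losses are excluded. The Poincaré inequality is stronger than a bare tail bound for Lipschitz functions.

## 6 CONCLUSION

For $n^{1/3}\le d\lesssim n$, the minimax regret of tuning is $(nd)^{-1/2}n^{o(1)}$, while leave-one-out cross-validation stays at $n^{-2/3+o(1)}$. The stability sought by formula-based tuning is therefore attainable, and it requires no Gaussian model. Natural next steps are sharp logarithmic factors, vanishing regularization and a growing number of hyperparameters.

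---

# Supplementary Materials

Appendices B and C prove stability of all orders and bound the joint characteristic function of finitely many margins. Appendices D–H deduce the results of Section 4.

## A Conventions and standard tools

Multiply the loss of point $j$ by a weight $t_j\in[0,1]$ in every learner that uses it. The actual ensemble has all $t_j=1$. Write

$$\partial_j=\partial/\partial t_j,\qquad \Delta_jX=X|_{t_j=1}-X|_{t_j=0},$$

and write $\partial_J,\Delta_J$ for products over a set $J$. Let $\mathbb E_j$ integrate over $z_j$, and let $Z=[z_1,\dots,z_n]$. We often use $n\rho^2=\sqrt d\,\rho=d/n\le L$.

The relation $\prec$ is preserved by bounded products, integrals, conditional expectations and maxima over polynomially many terms. If $X\prec1$ and $0\le Y\le1$, truncating $X$ shows that $\mathbb E[|X|Y\mid\mathcal F]\le n^\gamma\mathbb E[Y\mid\mathcal F]$ up to a negligible term, for each $\gamma>0$.

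**(T1) Concentration.** The Poincaré inequality gives $\mathbb P(|f(z_j)-\mathbb Ef|>u)\le Ce^{-cu}$ for $1$-Lipschitz $f$ (Ledoux, 2001). Hence $cd\le|z_j|^2\le Cd$ w.o.p. Also, $v^\top z_j\prec a$ whenever $|v|\prec a$ and $v$ is independent of $z_j$. The matrix Chernoff inequality (Tropp, 2012), applied after truncating $|z_j|$, gives $\|Z\|\prec\sqrt n$.

**(T2) Burkholder's inequality.** Martingale differences $M_j$ in a Hilbert space satisfy $\|\sum M_j\|_q\le C_q(\sum\|M_j\|_q^2)^{1/2}$ for $q\ge2$. Suppose that for each $j\in S$, $X|_{t_j=0}$ does not depend on $z_j$ and $\Delta_jX\prec a$. Then $X$ is within $O_\prec(\sqrt{|S|}\,a)$ of its expectation over $(z_j)_{j\in S}$.

**(T3) Reduction to distinct indices.** For real $X_i$ and an integer $p\ge1$,

$$\Big(\sum_iX_i\Big)^{2p}\le2\sum_{i_1,\dots,i_{2p}\ \rm distinct}X_{i_1}\cdots X_{i_{2p}}+C_p\Big(\sum_iX_i^2\Big)^p .$$

Indeed, by Newton's identities, the sum over distinct indices equals $(\sum X_i)^{2p}$ plus boundedly many terms of size at most $C_p|\sum X_i|^a(\sum X_i^2)^{p-a/2}$, with $a\le2p-2$. Young's inequality finishes the argument.

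**(T4) An envelope.** Put $\Lambda(u)=(1+u^2)^{-1}$. Then $\Lambda(u+v)\le2(1+v^2)\Lambda(u)$. The function $h(u)-\mathbf 1\{u\le0\}$ and each derivative of $h$ are bounded in absolute value by a multiple of $\Lambda$.

## B Stability of all orders

In this appendix $w$ is one learner, with $t_l=0$ outside its subset, and $\beta=1/\lambda$. Thus $w$ minimizes

$$P(w)=\frac\beta n\sum_lt_l\ell(z_l^\top w)+\frac12|w|^2,$$

and $|w|\le C$ because $P(w)\le P(0)$. Set

$$u_l=z_l^\top w,\qquad a_l=-\beta t_l\ell'(u_l),\qquad D_l=\beta t_l\ell''(u_l),$$
$$H=I+\frac1n\sum_lD_lz_lz_l^\top,\qquad G=\frac1nZ^\top H^{-1}Z .$$

For a given $j$, a superscript $0$ denotes the value at $t_j=0$.

**Lemma B.1.** Let $\partial^\alpha=\partial_\beta^r\partial_J$, with $r$ and $|J|$ fixed. Uniformly in $t$, $\beta$ and the indices,

$$\text{(i)}\ \ |\partial^\alpha w|\prec\rho^{|J|},\qquad\qquad \text{(ii)}\ \ \partial^\alpha u_j\prec\rho^{|J\setminus\{j\}|},$$
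$$\text{(iii)}\ \ \Big|\partial_\beta^r\Big(w-w^0-\frac{a_j}n(H^0)^{-1}z_j\Big)\Big|\prec\rho^2 .$$

**Proof.** *Step 1: removing one point.* Stationarity gives $\nabla P^0(w)=a_jz_j/n$. Therefore

$$w-w^0=\frac{a_j}n\bar H^{-1}z_j, \tag{5}$$

where $\bar H\succeq I$ is the average Hessian of $P^0$ on the segment from $w^0$ to $w$. Put $\bar\kappa=z_j^\top\bar H^{-1}z_j/n$. Then $u_j=u_j^0+\bar\kappa a_j$. The mean value theorem gives

$$a_j=-\frac{\beta t_j\ell'(u_j^0)}{1+\beta t_j\bar\kappa\,\ell''(v)} \tag{6}$$

for some $v$. By (T1), $u_j^0\prec1$, so $a_j\prec1$ and $u_j\prec1$.

Let $\tilde w=w^0+a_j(H^0)^{-1}z_j/n$. For $l\ne j$, (T1) gives $z_l^\top(\tilde w-w^0)\prec\rho$. By Taylor's formula,

$$\nabla P^0(\tilde w)-a_jz_j/n=Zv'/n\qquad\text{with}\quad\max_l|v'_l|\prec\rho^2 .$$

Strong convexity yields $|w-\tilde w|\prec\rho^2$. Hence $u_l-u_l^0\prec\rho$ for $l\ne j$.

The matrix $H^{(j)}=H-D_jz_jz_j^\top/n$ consequently satisfies $\|H^{(j)}-H^0\|\prec\rho$. By the Sherman–Morrison formula,

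$$|G_{lj}|\le\frac1n\big|z_l^\top(H^{(j)})^{-1}z_j\big|\prec\rho\qquad(l\ne j). \tag{7}$$

Also $0\le G_{jj}\le|z_j|^2/n$, and row $j$ of $G$ has norm $\prec\sqrt n\rho$. Since $\partial_ju_l=-\beta G_{lj}\ell'(u_j)$, we have proved (ii) at order zero and for a single weight derivative.

*Step 2: the recursion.* Call $r+|J|$ the order of $\alpha$. For order at least one, write $\partial^\alpha a_l=-D_l\partial^\alpha u_l+N_l^\alpha$. Differentiating $w=Za/n$ gives

$$\partial^\alpha w=\frac1nH^{-1}ZN^\alpha,\qquad\partial^\alpha u=GN^\alpha .$$

By the chain rule, $N_l^\alpha$ is a bounded sum of products of derivatives of $u_l$ of lower order, with coefficients $\prec1$. In each product, the sets of weight indices partition $J$ or $J\setminus\{l\}$.

If (ii) holds at lower orders, it follows that $N_l^\alpha\prec\rho^{|J\setminus\{l\}|}$. Treating $l\notin J$ and $l\in J$ separately,

$$|\partial^\alpha w|\prec\rho^{|J|}+\frac{\sqrt d}n\rho^{|J|-1}.$$

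This proves (i) at the current order, for all $\alpha$ of that order. It also gives

$$|\partial^\alpha u|\prec\sqrt n\,\rho^{|J|},\qquad\partial^\alpha u_l\prec\sqrt d\,\rho^{|J|}. \tag{8}$$

The second bound proves (ii) when $j\in J$.

*Step 3: the case $j\notin J$.* Put $Y(t_j)=\partial^\alpha u_j$. Independence and (i) give $Y(0)\prec\rho^{|J|}$. Moreover

$$Y'=\sum_lG_{jl}N_l^{\alpha+j},$$

where $\partial^{\alpha+j}=\partial_j\partial^\alpha$. The terms of $N_l^{\alpha+j}$ whose factors are already covered by (ii) are $\prec\rho^{|(J\cup\{j\})\setminus\{l\}|}$. By (7), their total contribution to $Y'$ is $\prec\rho^{|J|}$.

Each remaining term is a constant multiple of $(\partial_*D_l)\,\partial^{\alpha'}u_l$. Here $\partial_*$ is one of the derivatives in $\partial^{\alpha+j}$, and $\partial^{\alpha'}$ consists of all the others. If $\partial^\alpha=\partial_\beta$, only $\partial_*=\partial_j$ is needed. There are three cases, and (8) applies to $\alpha'$ in each.

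- If $\partial_*=\partial_j$, then $\partial_jD_l\prec\rho$ for $l\ne j$. By Cauchy–Schwarz, these indices contribute $\prec\sqrt n\rho^2\cdot\sqrt n\rho^{|J|}$. The index $l=j$ contributes $-G_{jj}(\partial_jD_j)Y$.
- If $\partial_*=\partial_k$ with $k\in J$, the indices $l\notin\{j,k\}$ are bounded in the same way. Each of $l=j$ and $l=k$ contributes $\prec\rho\cdot\sqrt d\rho^{|J|}$.
- If $\partial_*=\partial_\beta$, then $\partial_\beta D_l\prec1$ and $\alpha'$ has $|J|+1$ weight indices. The contribution is $\prec\sqrt n\rho\cdot\sqrt n\rho^{|J|+1}$.

Thus

$$Y'=-G_{jj}(\partial_jD_j)Y+O_\prec(\rho^{|J|}).$$

On the event $|z_j|^2\le Cd$, the coefficient of $Y$ is bounded by a constant, because $\ell''$ and $\ell'\ell'''$ are bounded. Grönwall's inequality gives $Y\prec\rho^{|J|}$ on this event. Its complement contributes negligibly by (8). This closes the induction.

*Step 4.* By (ii), $\partial_\beta^r(u_l-u_l^0)\prec\rho$ for $l\ne j$. Hence

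$$\|\partial_\beta^r(\bar H-H^0)\|+\|\partial_\beta^r(H^{(j)}-H^0)\|\prec\rho. \tag{9}$$

All $\beta$-derivatives of $a_j$ and $H^0$ are $\prec1$. Differentiating (5) now proves (iii). $\square$

From now on $w$ denotes the ensemble. We treat a fresh point as a point belonging to no subset, and call any training or fresh point a *probe*. By Lemma B.1 and (T1), for every probe $i\notin J$ and every fixed $r$,

$$\sup_\theta|\nabla_\theta^r\partial_Js_i(\theta)|\prec\rho^{|J|}. \tag{10}$$

The supremum follows from the pointwise bounds by Sobolev embedding on $\Theta$. Integrating over the weights gives the same bound for $\Delta_J$.

## C Joint characteristic function of the margins

**Lemma C.1.** Let Assumptions 3.1–3.2 hold and fix $\varepsilon\in(0,1/6)$. Let $I$ be a set of boundedly many distinct probes, let $\theta_i\in\Theta$, and put $F=\sum_{i\in I}\tau_is_i(\theta_i)$. If $T=\max_i|\tau_i|$ lies in $[n^\varepsilon/\nu,\ n^{1-\varepsilon}]$, then $\mathbb Ee^{\mathrm iF}$ is negligible.

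**Proof.** Put $\omega=\min(1,T\rho)$ and $k=\lceil n^{\varepsilon/2}\omega^{-2}\rceil$. The range of $T$ implies

$$k=o(n),\qquad Tk\rho^2\le Cn^{-\varepsilon/2},\qquad k\rho^2\le Cn^{-\varepsilon},\qquad T\rho^2+T/n\le Cn^{-\varepsilon}\omega. \tag{11}$$

Choose a block $S$ of $k$ points, disjoint from $I$, that are used only by the first learner. Let $\mathcal B$ be generated by all points outside $S$. Conditionally on $\mathcal B$, take the Hoeffding decomposition $F=\sum_{J\subseteq S}F_J$, and set $\varphi_j=\mathbb E[e^{\mathrm iF_{\{j\}}}\mid\mathcal B]$. We claim that

$$1-|\varphi_j|^2\ge n^{-o(1)}\omega^2\qquad(j\in S). \tag{12}$$

*Step 1: (12) implies the lemma.* We have

$$\prod_{j\in J}(1-\mathbb E_j)F=\prod_{j\in J}(1-\mathbb E_j)\Delta_JF\prec T\rho^{|J|}$$

by (10), and hence $F_J\prec T\rho^{|J|}$. Orthogonality gives

$$\Big\|\sum_{|J|\ge p}F_J\Big\|_2^2\le\sum_{|J|=p}\Big\|\prod_{j\in J}(1-\mathbb E_j)F\Big\|_2^2\prec T^2(k\rho^2)^p .$$

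For a large fixed $p$, this is below any prescribed power of $n$.

Let $Q=\sum_{2\le|J|<p}F_J$. Applying (T2) successively to the largest index of $J$ gives $Q\prec Tk\rho^2\le Cn^{-\varepsilon/2}$. We may therefore replace $e^{\mathrm iQ}$ by a Taylor polynomial of large fixed degree, again with an error below any prescribed power of $n$.

That polynomial is a sum of polynomially many terms with polynomially bounded moments. Each term depends on boundedly many points of $S$. Integrating $\prod_je^{\mathrm iF_{\{j\}}}$ over the other points of $S$ produces $k-O(1)$ factors $\varphi_j$. By (12), their product has modulus at most $\exp(-cn^{\varepsilon/4})$ w.o.p. This proves the lemma, given (12).

*Step 2: the effect of one point.* Label the probes so that $|\tau_1|=T$. Let $w^{-I}$ be the ensemble with all probes removed, and put

$$\xi=\mathbb E\big[\Delta_jw^{-I}(\theta_1)\mid\mathcal B,z_j\big].$$

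This vector does not depend on the probes. Replacing each $\Delta_jw^{-i}$ by $\Delta_jw^{-I}$ changes it by $O_\prec(\rho^2)$. Thus, up to a $\mathcal B$-measurable term,

$$F_{\{j\}}=\tau_1z_1^\top\xi+Y+O_\prec(T\rho^2), \tag{13}$$

where $Y$ does not depend on $z_1$. We need three estimates:

$$|\xi|\prec\rho,\qquad\|\mathbb E_j\xi\xi^\top\|\prec n^{-2},\qquad\mathbb E_j|\xi-\mathbb E_j\xi|^2\ge n^{-o(1)}\rho^2. \tag{14}$$

The first is Lemma B.1(i). The second follows from Lemma B.1(iii) and Jensen's inequality, because

$$\mathbb E_j\big(a_j\,v^\top(H^0)^{-1}z_j\big)^2\le C(\mathbb E_ja_j^4)^{1/2}$$

simultaneously for all unit vectors $v$.

For the third, let $w^0$ be the first learner with $I\cup\{j\}$ removed. By (5) and (6),

$$z_j^\top\Delta_jw^{-I}=-\kappa\,\ell'(z_j^\top w^0),$$

where $\kappa\ge0$ satisfies $\kappa\prec d/n$ and $\kappa\ge n^{-o(1)}d/n$. The lower bound uses $\pi_1\ge1/L$, $\|\bar H\|\prec1$ and $|z_j|^2\asymp d$.

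Put $\bar w=\mathbb E[w^0\mid\mathcal B]$ and $\chi=-\ell'(z_j^\top\bar w)$. By (T2), $|w^0-\bar w|\prec\sqrt k\rho$.

We also have $\mathbb E_j\chi^2\ge c$, uniformly over admissible laws and $|\bar w|\le C$. Otherwise, along some sequence, $z_j^\top\bar w$ would converge in law to a zero of $\ell'$. There is at most one such zero, and it is not $0$. By uniform exponential tails, the variance would tend to zero. The covariance lower bound would then force $\bar w\to0$, a contradiction.

Combining these facts with (11) gives $\mathbb E_j[\chi z_j^\top\xi]\ge n^{-o(1)}d/n$. On the other hand, $|\mathbb E_j\chi z_j|\le C$ and $\mathbb E_j\chi^2|z_j|^2\le Cd$, so

$$\mathbb E_j[\chi z_j^\top\xi]\le C\sqrt d\,\big(\mathbb E_j|\xi-\mathbb E_j\xi|^2\big)^{1/2}+O_\prec(\rho).$$

Since $d/n=\sqrt d\rho$ and $d\ge n^{1/3}$, the third estimate in (14) follows.

*Step 3: the effect is not close to a lattice.* Write $\langle u\rangle=\operatorname{dist}(u,2\pi\mathbb Z)$. For a deterministic vector $v$, a real $u_0$ and $X=v^\top z_1+u_0$, we claim that

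$$\|\langle X\rangle\|_2\ge c\min(1,|v|). \tag{15}$$

Let $\psi$ be continuous with $\psi(0)=0$, slope $0$ where $\langle u\rangle<\pi/2$, and slope $2$ elsewhere. Then $|\psi(u)-u|\le\langle u\rangle$. The Poincaré and Markov inequalities give

$$|v|/\sqrt L\le\operatorname{sd}(X)\le\operatorname{sd}(\psi(X))+\|\langle X\rangle\|_2\le(1+2\sqrt L|v|)\,\|\langle X\rangle\|_2,$$

which proves (15).

Let a prime denote replacement of $z_j$ by an independent copy, and put $\zeta=\xi-\xi'$. Define

$$\Psi(z_1)=\Big(\mathbb E_{j,j'}\big\langle\tau_1z_1^\top\zeta+Y-Y'\big\rangle^2\Big)^{1/2}.$$

By (15), (14) and the Paley–Zygmund inequality,

$$\mathbb E_1\Psi^2\ge c\,\omega^2\,\mathbb E_{j,j'}\min(1,|\zeta|^2/\rho^2)\ge n^{-o(1)}\omega^2 .$$

As a function of $z_1$, $\Psi$ is Lipschitz with constant $T\|\mathbb E_{j,j'}\zeta\zeta^\top\|^{1/2}\prec T/n$. Hence (T1) and (11) give $\Psi\ge n^{-o(1)}\omega$.

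Finally, $1-\cos u\ge c\langle u\rangle^2$, so (13) yields

$$(1-|\varphi_j|^2)^{1/2}\ge c\Psi-O_\prec(T\rho^2).$$

Together with (11), this proves (12). $\square$

## D Distribution of the decision score

Assumptions 3.1–3.3 are in force in Appendices D–F.

**Lemma D.1.** Uniformly for $b\ge1/n$,

$$\sup_\theta\frac1n\sum_i\Lambda(s_i(\theta)/b)\prec b,\qquad\sup_\theta\mathbb E_z\Lambda(s(\theta)/b)\prec b .$$

The second bound holds in each class.

**Proof.** We first show that, for a set $I$ of $r$ distinct probes and fixed $\theta$,

$$\mathbb P\big(|s_i|\le b\text{ for all }i\in I\big)\prec b^r. \tag{16}$$

In this proof $\varepsilon$ is arbitrarily small and $B=n^\varepsilon/\nu$. Let $s_i^I$ be the margin computed with $w^{-I}$. These margins are independent given the points outside $I$, and $s_i-s_i^I\prec\rho\le1/B$.

Suppose $b\ge1/B$. Summing Assumption 3.3 over intervals of length $\nu$ gives $\mathbb E_z\Lambda(s/b)\prec b+\nu$. By (T4), the same holds for $w^{-I}$. Conditional independence and (T4) then give

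$$\mathbb E\prod_{i\in I}\Lambda(s_i/b)\prec(b+\nu)^r\le(2n^\varepsilon b)^r. \tag{17}$$

Now suppose $n^{-1+\varepsilon}\le b\le1/B$. Choose a nonnegative Schwartz function $g\ge\mathbf 1_{[-1,1]}$ with Fourier support in $[-1,1]$. By Fourier inversion and Lemma C.1, $\mathbb E\prod_ig(s_i/b)$ changes negligibly when every factor is convolved with $BK(B\,\cdot)$. By (T4), a convolved factor is at most $CbB\,\Lambda(Bs_i)$ in absolute value. Applying (17) at scale $1/B$ again gives the bound $O_\prec((n^\varepsilon b)^r)$.

Smaller $b$ follow by monotonicity, at the cost of a further factor $n^{r\varepsilon}$. Since $\varepsilon$ is arbitrary, (16) holds.

Expanding moments and using (16) gives $\#\{i:|s_i|\le b\}\prec nb$. Taking $r$ fresh probes gives $\mathbb P_z(|s|\le b)\prec b$. The inequality

$$\Lambda(u)\le C\sum_{k\ge0}4^{-k}\mathbf 1\{|u|\le2^k\}$$

proves the lemma for fixed $\theta$. A net of mesh $1/n$, together with (10) and (T4), gives the suprema. $\square$

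**Proof of Theorem 4.1.** Apply Lemma C.1 to two fresh probes from the same class, with frequencies $\tau$ and $-\tau$. It shows that $\mathbb E|\mathbb E_ze^{\mathrm i\tau s}|^2$ is negligible. The variable is bounded, so all its moments are negligible. A polynomially fine net in $(\theta,\tau)$ and (10) prove the first statement.

For any $\varepsilon'\in(0,\varepsilon]$, put

$$B'=n^{1-\varepsilon'}/2,\qquad q(u)=h(B'u)-h(Bu). \tag{18}$$

The Fourier transform of $q$ is supported in $B\le|\tau|\le2B'$ and has $L^1$ norm $O(\log n)$. By the first statement, applied with $\varepsilon'$, $\sup_\theta|\mathbb E_zq(s)|$ is negligible. Moreover

$$\big|\mathbf 1\{u\le0\}-h(Bu)-q(u)\big|\le C\Lambda(B'u). \tag{19}$$

Lemma D.1 now gives $\sup_\theta|R-R_B|\prec1/B'$. Since $\varepsilon'$ is arbitrary, the theorem follows. $\square$

## E Regret of band-limited cross-validation

**Lemma E.1.**

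$$\sup_\theta|\hat R_B-R_B|\prec n^{\varepsilon-1/2},\qquad\sup_\theta|\nabla(\hat R_B-R_B)|\prec n^\varepsilon(nd)^{-1/4}.$$

**Proof.** Fix $\theta$ and one coordinate derivative $\partial_\theta$. Let $g_i=\partial_\theta h(Bs_i)$ and $X_i=g_i-\mathbb E_ig_i$. Note that $B\rho=n^{\varepsilon-1/2}$, and that $B\ge1$ for large $n$. By (10), (T4) and Lemma D.1,

$$\sum_iX_i^2\prec nB .$$

Let $I$ consist of $2p$ distinct training indices. For $i\in I$, write

$$X_i=\sum_{J\subseteq I\setminus\{i\}}X_{i,J},$$

where $X_{i,J}$ is $\Delta_JX_i$ evaluated with the weights of $I\setminus J$ set to zero. Among the points of $I$, this variable depends only on $z_i$ and $(z_j)_{j\in J}$. Also $\mathbb E_iX_{i,J}=0$.

A product $\prod_{i\in I}X_{i,J_i}$ therefore has mean zero unless the sets $J_i$ cover $I$. In that case $\sum|J_i|\ge2p$. The chain rule, (10), (T4) and Lemma D.1 give

$$|X_{i,J}|\le O_\prec\big((B\rho)^{|J|}\big)\big(1+B\Lambda(Bs_i^I)\big).$$

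Given the points outside $I$, the last factors are independent and have means $\prec1$. Hence $|\mathbb E\prod_{i\in I}X_i|\prec(B\rho)^{2p}$. By (T3),

$$\frac1n\sum_iX_i\prec\sqrt{B/n}+B\rho\le Cn^\varepsilon(nd)^{-1/4}.$$

The same chain-rule bound, for a fresh probe and $J=\{i\}$, shows that $\frac1n\sum_i\mathbb E_ig_i-\partial_\theta R_B\prec B\rho$. This proves the gradient estimate at fixed $\theta$.

For the values, take $g_i=h(Bs_i)$. Then $\sum X_i^2\le Cn$ and $X_{i,J}\prec(B\rho)^{|J|}$, so the same argument gives the bound $n^{-1/2}+B\rho$. A polynomially fine net and (10) make both estimates uniform. $\square$

**Proof of Theorem 4.2.** The first statement follows from Theorem 4.1 and Lemma E.1. Since $\hat\theta_B$ minimizes $\hat R_B$,

$$R(\hat\theta_B)-R(\theta)\le|\hat\theta_B-\theta|\,\sup|\nabla(\hat R_B-R_B)|+2\sup|R-R_B| .$$

This proves (2).

Choose $\theta$ with $\operatorname{Reg}(\theta)\le1/n$. Assumption 3.4 gives

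$$|\hat\theta_B-\theta|^2\le C\Gamma\big(\operatorname{Reg}(\hat\theta_B)+1/n\big).$$

Inserting this in (2) yields $\operatorname{Reg}(\hat\theta_B)\prec n^{2\varepsilon}(nd)^{-1/2}+1/n$. The second term is absorbed because $d\le Ln$. $\square$

**The single-fit version.** Formula (4) amounts to replacing $\bar H$ by $H^{(j)}$ in (5). By (9), this changes each margin and its $\theta$-derivatives by $O_\prec(\rho)$. By (T4) and Lemma D.1, it changes $\hat R_B$ and $\nabla\hat R_B$ by $O_\prec(B\rho)$, uniformly in $\theta$. Lemma E.1 and Theorem 4.2 are therefore unchanged.

## F Regret of ordinary cross-validation

**Proof of Theorem 4.3.** Here $\varepsilon$ is an auxiliary parameter. Take $\varepsilon'=\varepsilon$ in (18) and put $M(\theta)=\sum_iq(s_i(\theta))$. By (19), Lemma D.1 and Theorem 4.1, uniformly in $\theta$,

$$\hat R-R=M/n+(\hat R_B-R_B)+O_\prec(1/B'). \tag{20}$$

*Step 1: increments.* Let $|\theta-\theta'|\le\delta$ with $\delta\ge1/B'$, and put $X_i=q(s_i(\theta'))-q(s_i(\theta))$. For $A>0$ and $|u-u'|\le b$, (T4) gives

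$$|h(Au)-h(Au')|\le\begin{cases}C\Lambda(u/b),&Ab\ge1,\\ CAb\,\Lambda(Au),&Ab<1.\end{cases} \tag{21}$$

Use this with $A=B$ and $A=B'$, together with (10) and Lemma D.1. It yields $\sum_iX_i^2\prec n\delta$.

By Fourier inversion and Lemma C.1, every product of boundedly many $X_i$ with distinct indices has negligible mean. Hence (T3), followed by a net argument, gives

$$\sup_{|\theta-\theta'|\le\delta}|M(\theta)-M(\theta')|\prec\sqrt{n\delta}. \tag{22}$$

*Step 2: upper bound.* Choose $\theta$ with $\operatorname{Reg}(\theta)\le1/n$ and let $\delta=|\hat\theta_{\rm CV}-\theta|$. Apply (20), Lemma E.1, and (22) at dyadic scales:

$$\operatorname{Reg}(\hat\theta_{\rm CV})\le O_\prec(1)\Big(\sqrt{\delta/n}+\delta\,n^\varepsilon(nd)^{-1/4}+n^{\varepsilon-1}\Big).$$

Assumption 3.4 gives $\delta^2\le C\Gamma(\operatorname{Reg}(\hat\theta_{\rm CV})+1/n)$. Thus

$$\operatorname{Reg}(\hat\theta_{\rm CV})\prec n^{-2/3}+n^{2\varepsilon}(nd)^{-1/2}.$$

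Since $d\ge n^{1/3}$ and $\varepsilon$ is arbitrary, the upper bound follows.

*Step 3: a downward fluctuation.* Fix $\gamma\in(0,1/24)$ and set

$$\varepsilon=\gamma/4,\qquad\delta=n^{-1/3-\gamma},\qquad\delta_0=n^{-1/3-2\gamma}.$$

Define $X_i$ as in Step 1, with $\theta=\theta^\star$ and $\theta'=\theta^\star+\delta e$. Put

$$X_i^\circ=\mathbf 1\{s_i(\theta')\le0\}-\mathbf 1\{s_i(\theta^\star)\le0\}.$$

The process $s_i$ has the law of a fresh margin from class $y_i$ computed with $w^{-i}$. That margin differs from the full-sample margin by $O_\prec(\rho)$. By Lemma D.1, their signs differ with probability $\prec\rho$. Since $\rho\le Cn^{-1/2}$, condition (1) gives

$$\frac1n\sum_i\mathbb E(X_i^\circ)^2\ge n^{-o(1)}\delta .$$

By (19), (21) and Lemma D.1,

$$\frac1n\sum_i\mathbb E(X_i-X_i^\circ)^2\prec1/B'+B\delta^2 .$$

This is smaller than $\delta$ by a power of $n$, because $B\delta\le n^{\varepsilon-\gamma}$.

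Let $V=\sum_iX_i/\sqrt{n\delta}$. Its mean is negligible, and so are the cross terms in its second moment. Thus $\mathbb EV^2\ge n^{-o(1)}$, while $V\prec1$ by (22). Hölder's inequality gives $\mathbb E|V|\ge n^{-o(1)}$. The negative part of $V$ has the same lower bound on its mean. By Paley–Zygmund, for every $\gamma'>0$ and all large $n$,

$$\mathbb P\big(V\le-n^{-\gamma'}\big)\ge n^{-\gamma'}. \tag{23}$$

*Step 4: lower bound.* Take $\gamma'=\gamma/8$. On the event in (23), use (20), (22), Lemma E.1 and Assumption 3.5. Uniformly over $|\theta-\theta^\star|\le\delta_0$,

$$\hat R(\theta')-\hat R(\theta)\le-n^{-\gamma/8}\sqrt{\delta/n}+O_\prec\Big(\sqrt{\delta_0/n}+\delta n^\varepsilon(nd)^{-1/4}+\delta^2+1/B'\Big).$$

The first term is $-n^{-2/3-5\gamma/8}$, and the remainder is $O_\prec(n^{-2/3-3\gamma/4})$. Therefore, with probability at least $n^{-\gamma/8}/2$, no minimizer of $\hat R$ lies within $\delta_0$ of $\theta^\star$.

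Assumption 3.4 now gives

$$\mathbb E\operatorname{Reg}(\hat\theta_{\rm CV})\ge n^{-\gamma/8-o(1)}\delta_0^2\ge n^{-2/3-5\gamma}$$

for large $n$. Since $\gamma$ is arbitrary, the proof is complete. $\square$

## G Minimax lower bound

**Proof of Theorem 4.4.** Let $\phi_v$ be the $\mathcal N(0,v)$ density and $\phi=\phi_1$. For a small constant $c_0$, put

$$b=\min\{1/2,\max(n^{-1/3},\nu)\},\qquad A=c_0(nb)^{-1/2}.$$

Then $A\le c_0b$ and $A^2\asymp\min\{n^{-2/3},(nd)^{-1/2}\}$.

*The two distributions.* Coordinates $2,\dots,d$ are independent standard Gaussians. Under the distribution indexed by $\sigma\in\{\pm1\}$, the first coordinate is independent of them and has density

$$\phi(u+1)\ \text{ in class }-1,\qquad\phi(u-1)-\sigma A\,\phi''(u/b)\ \text{ in class }+1 .$$

The perturbation has zero integral and zero first moment. Since $b\le1/2$, it is at most $CA\,\phi(u-1)$ in absolute value. The density ratio to the unperturbed Gaussian thus lies in $[1/2,3/2]$. This gives a Poincaré constant at most $3$ and covariance at least $I/2$, so Assumption 3.2 holds.

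The $\chi^2$ divergence per observation is at most $CA^2b=Cc_0^2/n$. For small $c_0$, the two laws of the training set have total variation distance at most $1/2$.

*The fitted classifier.* Write $w=(w_\parallel,w_\perp)$. Let $v$ be the first row of $Z$, viewed as a vector, and let $Z_\perp$ consist of the other rows. Put $W=(I+Z_\perp^\top Z_\perp/n)^{-1}$. Minimizing first over $w_\perp$ gives

$$w_\parallel=\frac{v^\top W\mathbf 1}{n+v^\top Wv},\qquad w_\perp=\Big(I+\frac{Z_\perp Z_\perp^\top}n\Big)^{-1}\frac{Z_\perp(\mathbf 1-w_\parallel v)}n .$$

The entries of $v$ are independent and sub-Gaussian with mean one. The Gaussian matrix $Z_\perp$ is independent of $v$, and $cI\preceq W\preceq I$ w.o.p. Also $|w|\le1$. Therefore, under both distributions, the event

$$\mathcal E=\{c\le w_\parallel\le1,\ |w_\perp|\le Cb\}$$

holds w.o.p. On $\mathcal E$ the margin has a bounded density, which proves Assumption 3.3.

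*The error curve.* Put $\tau=|w_\perp|/w_\parallel$, so that $\tau\le Cb$ on $\mathcal E$. Under distribution $\sigma$ we have $R(\eta)=r_\sigma(\eta/w_\parallel)$, where

$$2r_\sigma'(u)=\phi_{1+\tau^2}(u-1)-\phi_{1+\tau^2}(u+1)-\sigma A\,\phi''_{1+\tau^2/b^2}(u/b).$$

The first two terms form an odd function. It has slope at least $c$ near zero, and is at least $cu$ on each bounded interval of positive $u$. The last term has size at most $CA$ and slope at most $Cc_0$. Its value at zero has sign $\sigma$ and size at least $cA$.

For small $c_0$, it follows that $r_\sigma'$ has a unique zero $u_\sigma$ in the relevant bounded interval, with $-\sigma u_\sigma\asymp A$. Moreover

$$\operatorname{Reg}_\sigma(\eta)\asymp(\eta-w_\parallel u_\sigma)^2\qquad\text{on }\mathcal E .$$

This proves Assumption 3.4. It also shows that, for every training set in $\mathcal E$ and every $\eta$,

$$\operatorname{Reg}_{+1}(\eta)+\operatorname{Reg}_{-1}(\eta)\ge cA^2 .$$

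Integrate this inequality at $\eta=\hat\theta$ against the minimum of the two sample laws. That measure gives $\mathcal E$ mass at least $1/2-o(1)$, which proves the theorem. $\square$

## H The proportional regime

**Proof of Proposition 4.5.** Assumption 3.3 holds because $\nu\asymp1$. Take $\varepsilon$ arbitrarily small, so that $B\asymp n^\varepsilon$.

*Realized and expected error.* A coordinate of $\nabla R_B$ is a function of $(w,\dot w)$, where $\dot w$ is the corresponding $\theta$-derivative of $w$. Its first two derivatives in $(w,\dot w)$ have norm at most $CB^3(1+|\dot w|)$.

Expand this function at $(w^{-j},\dot w^{-j})$. The gradient there is independent of $z_j$, so Lemma B.1(iii) and (T1) bound the linear term by $O_\prec(B^3/n)$. The quadratic term is $O_\prec(B^3\rho^2)$. By (T2) and a net argument,

$$\sup_\theta|\nabla(R_B-\mathbb ER_B)|\prec B^3/\sqrt n .$$

Use Theorem 4.1 and the fact that $\varepsilon$ is arbitrary. Simultaneously for all $\theta$,

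$$\big|R(\theta)-R(\theta^\star)-\mathbb ER(\theta)+\mathbb ER(\theta^\star)\big|\le O_\prec(1)\Big(\frac{|\theta-\theta^\star|}{\sqrt n}+\frac1n\Big). \tag{24}$$

Together with (3), this proves Assumption 3.4 and $\operatorname{Reg}(\theta^\star)\prec1/n$.

*The reverse inequality.* The function $\mathbb ER$ is within $O_\prec(1/n)$ of $\mathbb ER_B$, whose Hessian is $O_\prec(B^2)$. Hence, for $|v|\le1/L$,

$$\mathbb ER(\theta^\star+v)+\mathbb ER(\theta^\star-v)-2\,\mathbb ER(\theta^\star)\prec|v|^2+1/n .$$

By (3), $\mathbb ER(\theta^\star-v)\ge\mathbb ER(\theta^\star)-L/n$. Combining this with (24) gives the upper bound on $\operatorname{Reg}$ in Assumption 3.5. For $|v|>1/L$ that bound is trivial.

*Condition (1).* Suppose the threshold is a separate coordinate, and fix the other coordinates at $\theta^\star$. Let $F(\eta)=\mathbb P(x^\top w\le\eta)$. Apply Theorem 4.1 in each class, and Lemma D.1 to bound atoms. This shows that $F$ is within $O_\prec(1/n)$ of a function $F_B$ with $|F_B^{(k)}|\le C_kB^k$.

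Put $r=n^{-4\varepsilon}$. A change in error is at most the probability of a changed prediction, so (3) gives

$$F(\eta^\star+r)-F(\eta^\star-r)\ge cr^2 .$$

The left side equals $2rF_B'(\eta^\star)+O(B^3r^3)+O_\prec(1/n)$. Since $B^3r\to0$, we get $F_B'(\eta^\star)\ge cr$. Therefore, for $n^{-1/2}\le\delta\le n^{-1/3}$ and small $\varepsilon$,

$$F(\eta^\star+\delta)-F(\eta^\star)\ge cr\delta-CB^2\delta^2-O_\prec(1/n)\ge c'n^{-4\varepsilon}\delta .$$

Up to $O_\prec(1/n)$, this is the probability in (1). Since $\varepsilon$ is arbitrary, (1) follows. $\square$
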